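# Subsampling is Sometimes Magic: The Optimal Batch Size of DP-SGD under the Substitute Neighbourhood

Claude

*Autonomous unpublished manuscript*

## Abstract

Räisä, Jälkö and Honkela (2024) showed that the effective noise of Poisson subsampled DP-SGD is asymptotically independent of the subsampling rate, and concluded that the full batch gives the smallest total gradient variance. Their analysis uses the add/remove neighbourhood. We determine how far this conclusion extends to the substitute neighbourhood. We prove that the full batch is suboptimal for every number of iterations $T$ if the model has at least as many parameters as there are records. The threshold is sharp: for large $T$, the full batch is optimal exactly when the dimension is below the sum of the squared clipped gradient norms. Above the threshold, the optimal subsampling rate is of order $T^{-1/3}$, and we find its leading constant. In high dimension, subsampling also beats every full-batch mechanism that adds data-independent noise. Finally, we prove a lower bound: in any run of at least half an epoch, subsampling reduces the variance by less than a factor of 4, and this constant is best possible.

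## 1 Introduction

The batch size is one of the most influential hyperparameters of differentially private stochastic gradient descent (DP-SGD). With Poisson subsampling at rate $q$, the unbiased gradient estimate has a subsampling variance, which falls as $q$ grows, and an effective noise variance $\sigma_{\rm eff}^2=\sigma(q,T)^2/q^2$. Here $\sigma(q,T)$ is the least noise that makes $T$ iterations private.

Räisä et al. (2024) proved that $\sigma_{\rm eff}/\sigma(1,T)\to1$ as $T\to\infty$. From this limit, a study of $T=1$ and numerical evidence, they argued that subsampling saves computation but does not improve the privacy–utility trade-off.

The limit alone does not decide which rate is best. Since $\sigma(1,T)^2$ grows linearly in $T$, a vanishing relative change in the noise can outweigh the whole subsampling variance. We compute this change for the substitute neighbourhood, which Räisä et al. define but do not analyse. Their limit still holds, but the conclusion is reversed for overparameterised models.

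Let $d$ be the dimension, $N$ the number of records, and $S\le N$ the sum of the squared norms of the clipped gradients. We assume $\delta\le\min\{1,\epsilon\}/2000$ and consider rates $q\ge1/(2T)$. Our contributions are the following.

1. In Section 4, we expand $\sigma_{\rm eff}^2$ beyond the first order. For large $T$, the full batch is the unique optimum if $d<S$. If $d>S$, the optimal rate is asymptotic to an explicit multiple of $T^{-1/3}$.
2. In Section 5.1, we prove that for every $T$ the full batch is not even a local optimum when $d\ge S$, and that every $q\in(1/2,1)$ has smaller effective noise than $q=1$.
3. In Section 5.2, we prove that $\sigma_{\rm eff}^2>\sigma(1,T)^2/4$, and that the constant is sharp for every $T$.
4. In Section 5.3, we show that in high dimension no full-batch additive noise matches the gain, even if it is non-Gaussian or correlated across iterations.

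### 1.1 Related Work

Kalinin (2024) proved a conjecture of Räisä et al., completing their proof that $\sigma_{\rm eff}$ decreases in $q$ when $T=1$ and $\epsilon,q\ge4\delta$. Miranda-Pascual et al. (2026) found that sampling worsens the trade-off for several other mechanisms. Both works use the add/remove neighbourhood. Dong & Özgür (2026) compare Poisson subsampling with other sampling schemes. Hu et al. (2022) found regimes where sampling improves the accuracy of a private statistic, through the way its sensitivity depends on the sample size. The sensitivity of the sums we study has no such dependence.

The substitute neighbourhood protects the attributes of a record whose membership is known, and Pradhan et al. (2025) show by auditing that add/remove accounting overstates this protection. Its dominating pair under Poisson subsampling is known (Schuchardt et al., 2024). We are not aware of an earlier analysis of the variance-optimal rate for this pair.

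The central limit theorems of Sommer et al. (2019) and Dong et al. (2022) give the first-order behaviour of long compositions. We need a finer comparison, which we obtain by writing the privacy loss as a Brownian motion with drift, stopped at a random time. This combines the classical innovations representation of filtering theory with the idea behind fully adaptive composition of Gaussian mechanisms (Smith & Thakurta, 2022; Koskela et al., 2023).

Wei et al. (2026) prove that, for small $\delta$, Gaussian noise is asymptotically optimal among additive noises in high dimension. Lemma 5.5 is a version of their result for $T$ releases.

## 2 Background

In this section, we fix the mechanism and recall its privacy accounting. Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, and $\xi\sim\mathcal N(0,1)$.

### 2.1 DP-SGD under Substitution

Two datasets of $N$ records are *substitute neighbours* if they differ in one record. A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,Q$ on any two neighbours satisfy $H_{e^\epsilon}(P,Q)\le\delta$, where $H_\alpha(P,Q)=\sup_A\{P(A)-\alpha Q(A)\}$.

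In each of $T$ iterations, record $i$ has a clipped gradient $g_i\in\mathbb R^d$ with $\|g_i\|_2\le1$. As usual, the accounting allows $g_i$ to be any function of the record, the iteration and the earlier outputs. DP-SGD releases
$$\tilde G=\frac1q\Big(\sum_i b_ig_i+\mathcal N(0,\sigma^2I_d)\Big)$$
with fresh independent $b_i\sim{\rm Bernoulli}(q)$. Following Räisä et al., the *accounting oracle* ${\rm AO}(\sigma,q,T)$ is the least $\delta$ for which the $T$ releases are $(\epsilon,\delta)$-DP.

**Lemma 2.1** (known; see Schuchardt et al., 2024). *Let $P_\pm=(1-q)\mathcal N(0,\sigma^2)+q\mathcal N(\pm1,\sigma^2)$. Then ${\rm AO}(\sigma,q,T)=H_{e^\epsilon}(P_+^{\otimes T},P_-^{\otimes T})$.*

*Proof.* Adding the contribution of the other records is post-processing. If a set has mass $\Phi(c)$ under $\mathcal N(0,\sigma^2I_d)$, the Neyman–Pearson lemma puts its mass under $\mathcal N(g,\sigma^2I_d)$ between $\Phi(c-1/\sigma)$ and $\Phi(c+1/\sigma)$ when $\|g\|_2\le1$. A half-line attains both bounds at $g=\mp1$. So $(P_+,P_-)$ dominates one iteration for every $\alpha\ge0$, and dominating pairs compose (Zhu et al., 2022, Theorem 10). Equality holds when the differing record has gradient $\pm e_1$ and all others have gradient zero. ∎

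The oracle is continuous in $(\sigma,q)$ and, by post-processing, non-increasing in $\sigma$. We set $\sigma(q,T)=\inf\{\sigma>0:{\rm AO}(\sigma,q,T)\le\delta\}$.

### 2.2 The Full Batch

The Gaussian mechanism with sensitivity-to-noise ratio $m$ has (Balle & Wang, 2018)
$$\delta_G(m)=\Phi\Big(\frac m2-\frac\epsilon m\Big)-e^\epsilon\Phi\Big(-\frac m2-\frac\epsilon m\Big),\qquad\delta_G'(m)=\phi\Big(\frac\epsilon m-\frac m2\Big).$$
Define $\mu$ by $\delta_G(\mu)=\delta$, and write
$$s=\sigma(1,T)=\frac{2\sqrt T}{\mu},\qquad z=\frac\epsilon\mu-\frac\mu2 .$$
**We assume throughout that $0<\delta\le\min\{1,\epsilon\}/2000$.**

**Lemma 2.2.** $z\ge2.1$.

*Proof.* We have $\delta=\mathbb E(1-e^{-\mu(\xi-z)})_+$. If $z<2.1$, the event $\xi>2.6$ gives $\delta\ge0.0046(1-e^{-\mu/2})$. For $\mu\ge0.4$ this exceeds $1/2000$. For $\mu<0.4$ it exceeds $0.002\mu$, while $\epsilon=\mu(z+\mu/2)<2.3\mu$. Both cases contradict the assumption. ∎

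### 2.3 Noise Decomposition

The estimate $\tilde G$ is unbiased for $\sum_ig_i$. Summing the variance decomposition of Räisä et al. over the coordinates gives the total gradient variance
$$V(q)=S\,\frac{1-q}{q}+d\,\sigma_{\rm eff}^2,\qquad S=\sum_i\|g_i\|_2^2\le N. \tag{1}$$
We minimise $V$ over $q\in[1/(2T),1]$, that is, over runs of at least half an epoch. Some restriction is needed to exclude a degenerate case: if $qT\le\delta$, a record is so rarely used that no noise is required.

## 3 Bounds on the Accounting Oracle

Our first tool is the test that thresholds the mean of the outputs. Let $K\sim{\rm Bin}(T,q)$ and $W=K/(qT)$. Under $P_\pm^{\otimes T}$, the mean divided by $q$ has the law of
$$\pm W+\sqrt\nu\,\xi,\qquad\nu=\frac{\sigma^2}{q^2T}. \tag{2}$$
For the calibrated full batch, $\nu$ equals $\nu_0=4/\mu^2$ and the optimal threshold is $c=2\epsilon/\mu^2$. Define
$$F(w,\nu)=\Phi\Big(\frac{w-c}{\sqrt\nu}\Big)-e^\epsilon\Phi\Big(\frac{-w-c}{\sqrt\nu}\Big).$$

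**Lemma 3.1.** *We have ${\rm AO}(\sigma,q,T)\ge\mathbb EF(W,\nu)$ and $F(1,\nu_0)=\delta$. Moreover,*
$$F_w(w,\nu_0)=\mu\phi(z)\,e^{\mu^2(1-w^2)/8}\cosh\frac{\epsilon(1-w)}2,\qquad F_\nu(1,\nu_0)=\tfrac12F_{ww}(1,\nu_0)=-\frac{\mu^3\phi(z)}8 .$$

*Proof.* The inequality uses the event that (2) exceeds $c$. Differentiation gives
$$F_w(w,\nu_0)=\tfrac\mu2\,\phi(\epsilon/\mu)\,e^{-\mu^2w^2/8}\big(e^{\epsilon w/2}+e^{\epsilon-\epsilon w/2}\big),$$
and $\phi(z)=\phi(\epsilon/\mu)e^{\epsilon/2-\mu^2/8}$. Finally, $F$ solves the heat equation $F_\nu=F_{ww}/2$. ∎

Our second tool reveals each output gradually. Let $a=1/\sigma^2$, let $\beta$ be a Brownian motion, and let $b\sim{\rm Bernoulli}(q)$ be independent of it. Let $\mathbb P_\pm$ be the law of $Y_t=\pm bt+\beta_t$ on $[0,a]$, so that $Y_a/a\sim P_\pm$. Define
$$\pi(y)=\frac{qe^y}{1-q+qe^y},\qquad\pi_\pm=\pi(\pm Y_t-t/2),\qquad U=\int_0^a(\pi_++\pi_-)^2\,dt .$$
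Let $\tau$ be the sum of $T$ independent copies of $U$ under $\mathbb P_-$.

**Lemma 3.2.** *For every $m>0$,*
$$\delta_G(m)-e^\epsilon\Pr(\tau<m^2)\le{\rm AO}(\sigma,q,T)\le\delta_G(m)+e^\epsilon\Pr(\tau>m^2).$$

*Proof.* Up to time $t$, the density of $\mathbb P_\pm$ with respect to Wiener measure is $L_\pm=1-q+qe^{\pm Y_t-t/2}$. At $t=a$ it depends only on $Y_a$, so we may compute the oracle from the paths.

Itô's formula gives $d\ln L_\pm=\pm\pi_\pm\,dY-\frac12\pi_\pm^2\,dt$. By Girsanov's theorem, $dB=dY+\pi_-\,dt$ defines a Brownian motion under $\mathbb P_-$. Therefore
$$d\ln(L_+/L_-)=(\pi_++\pi_-)\,dB-\tfrac12(\pi_++\pi_-)^2\,dt. \tag{3}$$
Concatenate the martingale parts of (3) over the $T$ iterations, and continue with an independent Brownian motion. The Dambis–Dubins–Schwarz theorem gives a Brownian motion $\tilde\beta$, in a filtration for which $\tau$ is a stopping time, such that the total likelihood ratio is $e^{\tilde\beta_\tau-\tau/2}$.

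The process $X_r=\min\{e^{\tilde\beta_r-r/2},e^\epsilon\}$ is a supermartingale with values in $[0,e^\epsilon]$. We have ${\rm AO}=1-\mathbb EX_\tau$ and $\delta_G(m)=1-\mathbb EX_{m^2}$. By optional stopping,
$$\mathbb EX_{m^2}-e^\epsilon\Pr(\tau>m^2)\le\mathbb EX_{\tau\vee m^2}\le\mathbb EX_\tau\le\mathbb EX_{\tau\wedge m^2}\le\mathbb EX_{m^2}+e^\epsilon\Pr(\tau<m^2).\qquad∎$$

## 4 The Optimal Rate for Many Compositions

In this section, $\epsilon$ and $\delta$ are fixed and $T\to\infty$. To apply Lemma 3.2, we need the mean and the fluctuations of $U$.

**Lemma 4.1.** *We have $\mathbb EU=4q^2a\,\Gamma(q,a)$, where $\Gamma$ is positive and continuous on $[0,1]\times[0,\infty)$, and $\Gamma(0,a)=\sinh(a)/a$. For any $A$, uniformly in $q$ and $a\le A$,*
$$\Gamma(q,a)=1-q(1-q)a+\frac{a^2}6+O(qa^2+a^3),\qquad\|U-\mathbb EU\|_{L^{14}}=O(q^2a^2).$$

*Proof.* The terms linear in $Y_t$ cancel in $\pi_++\pi_-$, which makes $U$ nearly deterministic. The computation is in Appendix A.1. ∎

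**Theorem 4.2.** *Let $q=q_T\in[1/(2T),1)$.*

*(a) If $q\sqrt T\to\infty$, then*
$$\sigma_{\rm eff}^2=s^2-\frac{1-q}{q}+\frac1{6q^4s^2}+o\Big(\frac1q+\frac1{q^4s^2}\Big).$$

*(b) If $q\sqrt T$ is bounded, then $\liminf\sigma_{\rm eff}^2/s^2>1$.*

*(c) If $q\to1$, then $\sigma_{\rm eff}^2\ge s^2-(1+o(1))(1-q)/q$.*

*Proof.* We prove (a) here, and the boundary cases (b) and (c) in Appendix A.2.

Let $a_0=1/(qs)^2=\mu^2/(4q^2T)$, and suppose for now only that $a_0$ is bounded. Consider the noise level $\sigma^2=xq^2s^2$ with $x\in[1/2,2]$. Then $a=a_0/x$ and $\mathbb E\tau=\mu^2\Gamma(q,a_0/x)/x$. Lemma 4.1 and the Marcinkiewicz–Zygmund inequality give
$$\|\tau-\mathbb E\tau\|_{L^{14}}=O(\sqrt T\,q^2a_0^2)=O(a_0T^{-1/2}).$$
By Markov's inequality, $|\tau-\mathbb E\tau|$ exceeds $a_0T^{-2/5}$ with probability $O(T^{-7/5})$. This is $O(a_0T^{-2/5})$, because $a_0\ge\mu^2/(4T)$. Lemma 3.2 with $m^2=\mathbb E\tau\pm a_0T^{-2/5}$ now yields
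$${\rm AO}(\sigma,q,T)=\delta_G\Big(\mu\sqrt{\Gamma(q,a_0/x)/x}\Big)+O(a_0T^{-2/5}). \tag{4}$$

In case (a), $a_0\to0$. Put $\gamma=qa_0+a_0^2$. Since $q+a_0\ge(q^2a_0)^{1/3}=\Omega(T^{-1/3})$, the error in (4) is $o(\gamma)$. Fix $\theta\ne0$ and take
$$x=1-q(1-q)a_0+a_0^2/6+\theta\gamma .$$
As $x\to1$, Lemma 4.1 gives $\Gamma(q,a_0/x)=x-\theta\gamma+o(\gamma)$. Hence
$${\rm AO}=\delta-\tfrac12\mu\phi(z)\,\theta\gamma+o(\gamma).$$
For large $T$, this noise level is sufficient if $\theta>0$ and insufficient if $\theta<0$. So $\sigma_{\rm eff}^2/s^2=1-q(1-q)a_0+a_0^2/6+o(\gamma)$. Multiplying by $s^2$ proves (a). ∎

For fixed $q$, part (a) shows that the limit $\sigma_{\rm eff}/s\to1$ of Räisä et al. also holds under substitution. However, $s^2-\sigma_{\rm eff}^2$ tends to $(1-q)/q$, whatever the privacy parameters. This saving has the same form as the subsampling variance in (1).

**Corollary 4.3.** *Fix $d$ and $S$, and minimise $V$ over $[1/(2T),1]$.*

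1. *If $d<S$, then $q=1$ is the unique minimiser for all large $T$.*
2. *If $d>S$, then any minimisers $q^*_T$ satisfy*
$$q^*_T\sim\Big(\frac{d\,\mu^2}{6(d-S)\,T}\Big)^{1/3},\qquad V(1)-V(q^*_T)\sim\frac{3(d-S)}{4q^*_T}.$$

*Proof.* Minimisers exist, since continuity of the oracle makes $\sigma(\cdot,T)$ lower semicontinuous. By Theorem 4.2(b), any sequence of rates with $V(q)\le V(1)$ has $q\sqrt T\to\infty$. Whenever $q\sqrt T\to\infty$, part (a) gives
$$V(q)-V(1)=(S-d)\frac{1-q}q+\frac d{6q^4s^2}+o\Big(\frac1q+\frac1{q^4s^2}\Big). \tag{5}$$

Let $d<S$, and suppose that some $q<1$ has $V(q)\le V(1)$ for infinitely many $T$. Then (5) forces $q\to1$. Part (c) now gives $V(q)-V(1)\ge(S-d-o(1))(1-q)/q>0$, a contradiction.

Let $d>S$. Put $r=\big(3(d-S)s^2/(2d)\big)^{1/3}$ and $y=1/(qr)$. Then (5) becomes
$$\frac{V(q)-V(1)}{(d-S)r}=-y+\frac{y^4}4+o(1+y^4).$$
This applies both to the minimisers and to $q=1/r$. The function $-y+y^4/4$ has its unique minimum $-3/4$ at $y=1$, so $q_T^*\sim1/r$ and both claims follow. ∎

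## 5 Any Number of Compositions

### 5.1 The Full Batch is Not Optimal

For fixed $T$, we can compute the slope of the effective noise variance at $q=1$ exactly.

**Theorem 5.1.** *For every $T\ge1$,*
$$\lim_{q\uparrow1}\frac{s^2-\sigma_{\rm eff}^2}{1-q}=\kappa:=2s^2\Big(T\int_0^{1/T}e^{\mu^2r(2-r)/8}\cosh\frac{\epsilon r}2\,dr-1\Big),$$
*and*
$$\kappa\ge1+\frac{\epsilon^2/\mu^2-1}{3T}>1.$$
*If $\kappa d>S$, and in particular if $d\ge S$ or $d\ge N$, then $V(q)<V(1)$ for all $q<1$ close enough to $1$.*

*Proof.* Let $\eta=(1-q)/q$. Fix $k\in\mathbb R$ and take $\sigma^2=q^2(s^2-k\eta)$, so that $\nu=\nu_0-k\eta/T$.

We first show that the mean test is optimal to first order. Let $f_\eta=p_+-e^\epsilon p_-$, where $p_\pm$ is the density of a sample from $P_\pm^{\otimes T}$ divided by $q$. These densities are finite Gaussian mixtures with parameters smooth in $\eta$, so $f_\eta=f_0+\eta\dot f+o(\eta)$ in $L^1$. The set $A=\{f_0>0\}$ is where the mean exceeds $c$, and $f_0\ne0$ almost everywhere. The functional $f\mapsto\int\max\{f,0\}-\int_Af$ is non-negative and Lipschitz on $L^1$. By dominated convergence,
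$$0\le{\rm AO}-\mathbb EF(W,\nu)\le\eta\int|\dot f|\,\mathbf 1\{|f_0|\le\eta|\dot f|\}+o(\eta)=o(\eta).$$

The variable $W$ equals $1+\eta$ with probability $1-T\eta+O(\eta^2)$, and $(1-1/T)(1+\eta)$ with probability $T\eta+O(\eta^2)$. Lemma 3.1 gives
$$\begin{aligned}\mathbb EF(W,\nu)&=\delta+\eta\Big(F_w(1,\nu_0)-T\int_{1-1/T}^1F_w(w,\nu_0)\,dw-\frac kTF_\nu(1,\nu_0)\Big)+o(\eta)\\&=\delta+\frac{\mu\phi(z)}{2s^2}(k-\kappa)\,\eta+o(\eta).\end{aligned}$$
For small $\eta$, the noise is thus sufficient if $k<\kappa$ and insufficient if $k>\kappa$. This proves the limit.

The bound on $\kappa$ follows from $e^x\cosh y\ge1+x+y^2/2$ for $x\ge0$, and from $\epsilon/\mu>z>1$. Finally, $V(q)-V(1)=(S-\kappa d)\eta+o(\eta)$. ∎

Together with Corollary 4.3, this shows that for large $T$ the full batch is optimal if and only if $d<S$. The next theorem gives explicit savings away from $q=1$.

**Theorem 5.2.** *For every $T\ge1$ and $q\in(1/2,1)$, we have $\sigma_{\rm eff}<s$. Moreover, with $\lambda=\ln\frac q{1-q}$,*
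$$\sigma_{\rm eff}^2\le s^2-\frac{1-q}{2q^2}\qquad\text{if }s^2\ge\frac{1-q}{q(2q-1)}, \tag{6}$$
$$\sigma_{\rm eff}^2\le\frac{s^2}{q^2(4-6\lambda s^2)}\qquad\text{if }6\lambda s^2<4. \tag{7}$$

*Proof.* Since $\pi(y)=\frac12+\frac12\tanh\frac{\lambda+y}2$,
$$\pi_++\pi_-=1+\frac{\sinh(\lambda-t/2)}{\cosh(\lambda-t/2)+\cosh Y_t}\le\max\{1,2\pi(-t/2)\}.$$
So on every path,
$$U\le\bar U:=\int_0^a\max\{1,2\pi(-t/2)\}^2\,dt .$$
By Lemma 3.2, a noise level is sufficient whenever $\bar U\le\mu^2/T=4/s^2$.

The integrand is below $4q^2$ for $t>0$. So $\bar U<4/s^2$ at $\sigma=qs$, and also at slightly smaller $\sigma$. This proves $\sigma_{\rm eff}<s$.

For (6), take $\sigma^2=q^2s^2-(1-q)/2$. The hypothesis gives $a\le2(2q-1)/(1-q)$. We have
$$2\pi(-t/2)=\frac{2q}{q+(1-q)e^{t/2}}\le\frac{2q}{1+(1-q)t/2},$$
and the right side is at least $1$ for $t\le a$. Integrating its square gives $\bar U\le4q^2/(\sigma^2+(1-q)/2)=4/s^2$.

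For (7), the integrand is at most $4$, and equals $1$ for $t\ge2\lambda$. So $\bar U\le a+6\lambda$, and $a=4/s^2-6\lambda$ is sufficient. ∎

For example, one release at $(\epsilon,\delta)=(8,10^{-5})$ has $s\approx1.2$. By (6), the rate $q=0.7$ lowers the effective noise variance by more than 20%.

### 5.2 A Sharp Lower Bound

To limit the gain, we need the following property of the binomial distribution.

**Lemma 5.3.** *Let $1/(2T)\le q<1$, $X=K-qT$ and $y>0$. If $0<\Pr(X\ge y)<0.036$, then $\mathbb E[X\mid X\ge y]\le4y$.*

*Proof.* See Appendix A.3. ∎

**Theorem 5.4.** *For every $T\ge1$ and $q\in[1/(2T),1]$,*
$$\sigma_{\rm eff}^2>s^2/4,\qquad\text{and hence}\qquad V(q)>V(1)/4 .$$
*For every $T$, the constant $1/4$ is best possible in both inequalities.*

*Proof.* We may assume $q<1$. Take $\sigma=qs/2$, so that $\nu=1/\mu^2$ in (2). Consider the event that $\mu$ times the statistic (2) exceeds $z+\mu$. Under $P_-^{\otimes T}$, its probability is strictly below $\Phi(-z-\mu)$. Under $P_+^{\otimes T}$, it is $\mathbb E\Phi(D-z)$, where $D=\mu(W-1)$.

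Let $p=\Phi(-z)$, which is below $0.018$ by Lemma 2.2. Since $\delta=p-e^\epsilon\Phi(-z-\mu)$, we obtain ${\rm AO}>\delta$ once we show
$$\mathbb E\Phi(D-z)\ge p. \tag{8}$$
If $\Pr(D\ge z)\ge2p$, this is immediate. Otherwise, we use $\Phi(x-z)\ge p+\phi(z)x$ for $x<z$, which holds by convexity, and $\Phi(x-z)\ge1/2$ for $x\ge z$. As $\mathbb ED=0$,
$$\mathbb E\Phi(D-z)\ge p+\mathbb E\big[(\tfrac12-p-\phi(z)D)\mathbf 1\{D\ge z\}\big]\ge p+\Pr(D\ge z)\big(\tfrac12-p-4z\phi(z)\big).$$
The last step is Lemma 5.3, since $D$ is a positive multiple of $X$. For $z\ge2.1$ we have $4z\phi(z)<0.38$, which proves (8).

For sharpness, fix $T$, $\delta$ and $q\in(1/2,1)$, and let $\epsilon\to\infty$. Then $s\to0$, and (7) gives $\limsup\sigma_{\rm eff}^2/s^2\le1/(4q^2)$. This is arbitrarily close to $1/4$ for $q$ near $1$. By (1), $V(q)/V(1)\to\sigma_{\rm eff}^2/s^2$ as $d/N\to\infty$. ∎

### 5.3 Comparison with Arbitrary Additive Noise

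One might suspect that subsampling only compensates for a poor choice of noise. To rule this out, let $Z=(Z_1,\dots,Z_T)\in\mathbb R^{dT}$ have any law that does not depend on the data, and add $Z_t$ to the full-batch sum in iteration $t$. Let $V_{\rm add}$ be the infimum of $\mathbb E\|Z\|_2^2/T$ over all $Z$ for which this is $(\epsilon,\delta)$-DP. We assume
$$\delta+\mu\phi(z)/2\le1. \tag{9}$$
This holds for all $\epsilon\le1000$, since $\mu\le\sqrt{2\epsilon}$ and $\phi(z)\le0.044$.

**Lemma 5.5** (cf. Wei et al., 2026). *Under (9), $\liminf_{d\to\infty}V_{\rm add}/d\ge s^2$.*

*Proof.* In a random direction, any noise looks like a scale mixture of Gaussians, and (9) ensures that mixing scales does not help. The details are in Appendix A.4. ∎

**Corollary 5.6.** *Assume (9), and fix $T$ and $q\in(1/2,1)$. There is a constant $C$ such that $V(q)<V_{\rm add}$ whenever $d\ge CN$. For every $T$, suitable parameters bring $V_{\rm add}/V(q)$ arbitrarily close to $4$.*

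*Proof.* As $d/N\to\infty$, we have $V(q)/d\to\sigma_{\rm eff}^2$, which is below $s^2$ by Theorem 5.2. Also $V_{\rm add}/d\to s^2$, by Lemma 5.5 and the Gaussian mechanism. For the last claim, take $\epsilon=3\mu^2/2$ and $\delta=\delta_G(\mu)$ with $\mu\to\infty$. Then $z=\mu$, so (9) and our assumption on $\delta$ eventually hold. Since $s\to0$, the bound (7) applies as in Theorem 5.4. ∎

**Limitations.** Our results concern the gradient variance, and do not by themselves imply better test accuracy. The factor of 4 is approached when $\epsilon$ is large relative to $T$. For fixed privacy parameters, the best relative gain in Corollary 4.3 is only of order $T^{-2/3}$. That corollary also keeps $d$ and $S$ fixed as $T$ grows.

## 6 Discussion

The threshold $d=S$ has a simple interpretation. Under substitution, the differing record is present in both datasets. The randomness of its inclusion, which has variance $(1-q)/q$, therefore blurs both output distributions and can replace the same amount of Gaussian noise.

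Gaussian noise must be added in all $d$ directions, because it has to hide any possible gradient. The sampling noise of a record lies only along its own gradient. Subsampling thus saves $d(1-q)/q$ and costs $S(1-q)/q$. Under add/remove, the record's sampling noise appears in only one of the two distributions, where it gives the adversary extra evidence.

The exchange stops paying when the sampling noise becomes visibly non-Gaussian. This is the term $1/(6q^4s^2)$ in Theorem 4.2, and balancing it against the saving gives the rate $T^{-1/3}$.

## 7 Conclusion

Under the substitute neighbourhood, the asymptotic invariance of the effective noise survives, but it no longer makes the full batch optimal. Overparameterised models always gain from some subsampling. Their variance in a long run is smallest at about $T^{2/3}$ epochs rather than $T$, so subsampling saves computation and variance together. The variance gain is always below a factor of 4, and can come arbitrarily close to it.

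We have located the optimal rate only asymptotically. Whether $V$ has a single minimum on $[1/(2T),1]$ for each finite $T$ remains open.

## A Missing Proofs

### A.1 Proof of Lemma 4.1

Let $\Lambda(y)=\ln(1-q+qe^y)$ and $h(y)=e^y/(1-q+qe^y)$, so that $\Lambda'=\pi=qh$. By (3) and symmetry,
$$\mathbb EU=2\,{\rm KL}(P_-,P_+)=2\,{\rm KL}(P_+,P_-).$$
The log-likelihood ratio $\Lambda(Y_a-a/2)-\Lambda(-Y_a-a/2)$ is odd in $Y_a$, so the component $b=0$ contributes nothing to its mean. Using the symmetry of $\xi$,
$$\mathbb EU=2q\,\mathbb E\big[\Lambda(\sqrt a\,\xi+a/2)-\Lambda(\sqrt a\,\xi-3a/2)\big]=4q^2a\,\Gamma(q,a),$$
where
$$\Gamma(q,a)=\mathbb E\,h(\sqrt a\,\xi+a\rho)$$
and $\rho$ is independent of $\xi$ and uniform on $[-3/2,1/2]$. Since $0<h(y)\le e^{|y|}$, the function $\Gamma$ is positive and continuous. At $q=0$ we have $h(y)=e^y$, so $\Gamma(0,a)=\sinh(a)/a$.

The identities $h'=h(1-\pi)$ and $\pi'=\pi(1-\pi)$ show that $h^{(k)}$ is $h$ times a fixed polynomial in $\pi\in[0,1]$. Hence $|h^{(k)}(y)|\le C_ke^{|y|}$ uniformly in $q$, and $h^{(k)}(0)$ is a polynomial in $q$. The moments of $\sqrt a\,\xi+a\rho$ are polynomials in $a$. Taylor's theorem with a sixth-order remainder therefore gives
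$$\Gamma(q,a)=1+c_1(q)a+c_2(q)a^2+O(a^3)$$
for polynomials $c_1,c_2$. From $h'(0)=1-q$ and $h''(0)=(1-q)(1-2q)$,
$$c_1(q)=-\tfrac12h'(0)+\tfrac12h''(0)=-q(1-q).$$
The formula for $\Gamma(0,a)$ gives $c_2(0)=1/6$, so $c_2(q)=1/6+O(q)$.

For the fluctuations, Taylor's theorem gives $h(y-t/2)+h(-y-t/2)=2+O((y^2+t)e^{|y|})$ for $t\le A$. The left side is also $O(e^{|y|})$, so
$$(\pi_++\pi_-)^2=4q^2+O\big(q^2(Y_t^2+t)e^{2|Y_t|}\big).$$
Since $|Y_t|\le t+|\beta_t|$, the error has $L^{14}$ norm $O(q^2t)$. Minkowski's inequality gives $\|U-4q^2a\|_{L^{14}}=O(q^2a^2)$, which implies the claim. ∎

### A.2 Proof of Theorem 4.2(b) and (c)

**(b)** Pass to a subsequence that attains the lower limit and along which $a_0\to a_\infty\in(0,\infty]$ and $qT\to E\in[1/2,\infty]$. Note that $q\to0$. It suffices to find $x>1$ such that $\sigma^2=xq^2s^2$ is eventually insufficient.

Suppose $a_\infty<\infty$. Since $\Gamma(0,a_\infty)>1$, some $x\in(1,2]$ has $\Gamma(0,a_\infty/x)>x$. By (4), the oracle then converges to a value above $\delta$.

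Suppose $a_\infty=\infty$, and take $x=2$. Then $\sigma\to0$ and $q^2T=\mu^2\sigma^2/8$. So $p=\Phi(-1/(2\sigma))$ is $o(q^2T)$, that is, $Tp=o((qT)^2)$. Let $J$ count the coordinates of the sample that exceed $1/2$. It is binomial, with success probability at most $p$ under $P_-^{\otimes T}$ and equal to $p+q(1-2p)$ under $P_+^{\otimes T}$.

- If $E<\infty$, then $Tp\to0$. The two probabilities of $\{J\ge1\}$ tend to $0$ and $1-e^{-E}>1/3$.
- If $E=\infty$, both variances of $J$ are at most $Tp+qT=o((qT)^2)$. By Chebyshev's inequality, the two probabilities of $\{J>Tp+qT/2\}$ tend to $0$ and $1$.

In both cases ${\rm AO}>\delta$ eventually.

**(c)** Fix $k>1$ and take $\sigma^2/q^2=s^2-k(1-q)/q$. Let $\omega={\rm Var}(W)=(1-q)/(qT)$, so that $\nu=\nu_0-k\omega$. The binomial fourth moment satisfies $\mathbb E(W-1)^4\le3\omega^2+\omega/(qT)^2=o(\omega)$. By Cauchy–Schwarz, $\mathbb E|W-1|^3=o(\omega)$.

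All derivatives of $F$ are bounded on $\mathbb R\times[\nu_0/2,\nu_0]$. Taylor's theorem and Lemma 3.1 give
$${\rm AO}\ge\delta+\frac\omega2F_{ww}(1,\nu_0)-k\omega F_\nu(1,\nu_0)+o(\omega)=\delta+(k-1)\frac{\mu^3\phi(z)}8\,\omega+o(\omega).$$
This exceeds $\delta$ for large $T$. As $k>1$ was arbitrary, (c) follows. ∎

### A.3 Proof of Lemma 5.3

We use two bounds of Doerr (2018, Theorems 10 and 12):

- $\Pr(X>0)\ge1/4$ if $0.29/T\le q<1$.
- $\Pr(X>1)\ge0.037$ if $1/T\le q<1-1/T$.

If $q\ge1-1/T$, then $X$ takes only one positive value. So $\Pr(X\ge y)$ is zero or at least $1/4$, contrary to the hypothesis. Hence $q<1-1/T$ and $T\ge2$. The second bound extends to $1/(2T)\le q<1/T$, because there
$$\Pr(X>1)=\Pr(K\ge2)\ge\Pr\big({\rm Bin}(T,\tfrac1{2T})=2\big)=\frac{T-1}{8T}\Big(1-\frac1{2T}\Big)^{T-2}\ge\frac{e^{-1/2}}{16}>0.037 .$$
The hypothesis therefore forces $y>1$.

Let $u_i=\Pr(K\ge i)$, $j=\lfloor qT\rfloor+1$ and $k=\lceil qT+y\rceil$. Then $u_k/u_j<0.144<1/e$, so $k>j$. The binomial distribution is log-concave, so the ratios $u_{i+1}/u_i$ are non-increasing. For $i\ge k$ they are thus at most $e^{-1/(k-j)}$, and
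$$\mathbb E[K-k\mid K\ge k]=\sum_{i\ge1}\frac{u_{k+i}}{u_k}\le\frac1{e^{1/(k-j)}-1}\le k-j .$$
It follows that $\mathbb E[X\mid X\ge y]\le(k-qT)+(k-j)\le2(y+1)\le4y$. ∎

### A.4 Proof of Lemma 5.5

Take any sequence of private noises $Z$ with $d\to\infty$, and let $R_d^2=\|Z\|_2^2/(dT)$. We must show $\liminf\mathbb ER_d^2\ge s^2$. After passing to a subsequence, we may assume that $\mathbb ER_d^2$ converges to this lower limit, that the limit is finite, and that $R_d\to R$ in distribution.

Fix $\theta\in(0,1)$ and let $\Delta=2\theta\sqrt T$. Draw $v\sim\mathcal N(0,(4\theta^2/d)I_{dT})$ independently of $Z$. With probability tending to one, all $T$ blocks $v_t$ have norm at most $2$. For such $v$, a record with gradients $\pm v_t/2$ shows that
$$\Pr(Z+v\in A)-e^\epsilon\Pr(Z\in A)\le\delta$$
for every measurable $A$. We apply this to
$$A=\Big\{y:\langle y,v\rangle>\epsilon\,\frac{\|y\|_2^2}{dT}+\frac{\Delta^2}2\Big\}$$
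and average over $v$.

We can write $\langle Z,v\rangle=\Delta R_d\,\xi$ with $\xi$ independent of $Z$. In probability, $\|v\|_2^2\to\Delta^2$ and $\|Z+v\|_2^2/(dT)-R_d^2\to0$. The boundaries of the limiting events have probability zero, including on $\{R=0\}$. Hence
$$\delta\ge\Pr\big(\Delta R\xi>\epsilon R^2-\tfrac12\Delta^2\big)-e^\epsilon\Pr\big(\Delta R\xi>\epsilon R^2+\tfrac12\Delta^2\big)=\mathbb E\,\psi(R^2/\Delta^2), \tag{10}$$
where $\psi(r)=\delta_G(r^{-1/2})$ and $\psi(0)=1$.

The function $-\psi'(r)$ is a positive multiple of $r^{-3/2}e^{-\epsilon^2r/2-1/(8r)}$. Its logarithmic derivative is $(1-12r-4\epsilon^2r^2)/(8r^2)$, so $\psi$ is first concave and then convex. The point $r_0=1/\mu^2$ lies in the convex part, since $z>0$ implies $\epsilon r_0>1/2$.

The tangent to $\psi$ at $r_0$ has value $\delta+\mu\phi(z)/2$ at $r=0$, which is at most $\psi(0)$ by (9). It lies below $\psi$ on the convex part and at both ends of the concave part, and hence everywhere. It is decreasing and equals $\delta$ at $r_0$, so (10) forces
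$$\mathbb ER^2\ge\Delta^2r_0=\theta^2s^2 .$$
Fatou's lemma and $\theta\uparrow1$ complete the proof. ∎
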